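# How unbiased can AIC be in many-regressor heteroskedastic regressions?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The corrected Akaike criterion AICc is exactly unbiased in the homoskedastic normal regression. Its heteroskedastic many-regressor counterpart AICm leaves a remainder of order $1/n$. We study how much of this remainder can be removed by any penalty computable from the data. The regression is correctly specified and has $m$ regressors, leverages bounded away from one, and independent errors with variances in $[c,C]$, where $0<c<C$. Under moment conditions alone, the worst-case bias is at least $(C-c)^2/(8cC(n-m))$, up to $O(n^{-3/2})$. An explicit penalty attains this value when the leverages are bounded by a constant below $1/4$. Normality does not restore exactness: no unbiased penalty exists in any design with $m\ge1$ and $n-m\ge3$. Normality can, however, change the rate. When the regressors are fixed effects for units observed a fixed number $T\ge2$ of times, the smallest worst-case bias under normality has exact order $n^{1-2^{T-1}}$. In general designs with normal errors, any polynomial rate is attainable once the maximal leverage is small enough.

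**Keywords:** linear regression, Akaike information criterion, many regressors, heteroskedasticity, minimax bias, fixed effects.

## 1 Introduction

The Akaike criterion is built on a bias correction: its penalty estimates the expected gap between the in-sample and out-of-sample loglikelihoods. In the homoskedastic normal regression, the gap is a known function of the sample size $n$ and the number of regressors $m$. This gives the exactly unbiased criterion AICc (Sugiura 1978, Hurvich and Tsai 1989). AICc has minimal variance among unbiased criteria (Davies, Neath and Cavanaugh 2006), although it is inadmissible for the realized discrepancy (Matsuda 2022).

Anatolyev (2026) carries the derivation over to heteroskedastic, non-normal errors, with $m$ possibly proportional to $n$. His Theorem Am expresses the gap as a ratio of weighted average variances, the AICm penalty, plus a remainder of order $1/n$. He then makes the penalty feasible by means of unbiased estimates of the individual variances. This raises the question of whether a more elaborate feasible penalty could remove the remainder, and thus play the role of AICc under heteroskedasticity.

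Earlier work gives grounds for hope. With identically distributed errors and fixed $m$, the bias of order $1/n$ caused by non-normality can be removed; see Yanagihara (2006) and the review in Yanagihara, Kamo, Imori and Yamamura (2017). With heteroskedasticity and many regressors, there are unbiased estimates of individual variances (Rao 1970, Cattaneo, Jansson and Newey 2018, Kline, Saggio and Sølvsten 2020) and of products of two distinct variances (Anatolyev and Sølvsten 2023). We know of no lower bound on the bias of a feasible AIC in this setting. We derive such bounds for arbitrary statistics, and match them in two leading cases. As in the derivations of AICc and AICm, the regression is taken to be correctly specified.

First, under moment conditions like those of Theorem Am, the order $1/n$ cannot be improved in any design with leverages bounded away from one. If the variances lie in $[c,C]$, the worst-case bias is asymptotically at least $(C-c)^2/(8cC(n-m))$. We attain this value for all designs with leverages bounded by a constant below $1/4$, which allows $m$ to be proportional to $n$.

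Second, exact unbiasedness is impossible even if the errors are known to be normal. This finite-sample result covers every design with $m\ge1$, $n-m\ge3$ and no unit leverage. It remains true in an arbitrarily small neighborhood of homoskedasticity, and it extends to the difference between the criteria of two nested models.

Third, under normality the attainable rate depends on the design. In the one-way fixed effects model with $T$ observations per unit, the minimax bias has exact order $n^{1-2^{T-1}}$. For $T=2,3,4,5$, the rates are $n^{-1},n^{-3},n^{-7},n^{-15}$. They reflect an identification result of separate interest: with bounded effects, an average of a continuous function of the individual variances is uniformly consistently estimable if and only if the function is a polynomial of degree below $2^{T-1}$. For general designs with normal errors, we show that any polynomial rate is attainable if the maximal leverage is small enough.

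The rest of the article proceeds as follows. Section 2 defines the exact penalty and the minimax bias. Section 3 treats general errors, and Section 4 treats normal errors. Section 5 concludes. Proofs are collected in the Appendix.

## 2 The exact penalty

### 2.1 Setup with correct specification

Let
$$y=X\beta+e,$$
where $X$ is a nonrandom $n\times m$ matrix of rank $m\ge1$. The errors $e_i$ are independent, with zero means and variances $v_i=\sigma_i^2$. Put $\Sigma=\operatorname{dg}(v)$, $P=X(X'X)^{-1}X'$, $M=I_n-P$, $\hat e=My$, and
$$\nu=n-m,\qquad h=\max_iP_{ii},\qquad S=\hat e'\hat e,\qquad a=\operatorname{tr}(P\Sigma),\qquad b=\operatorname{tr}(M\Sigma)=E[S].$$
The symbol $\odot$ denotes the elementwise product.

The Gaussian quasi-likelihood is maximized at the fitted mean $Py$ and the variance $S/n$. Let $y^*$ be an independent copy of $y$. Twice the expected gap between the fitted quasi-loglikelihoods of $y$ and $y^*$, per observation, equals
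$$\theta=E\left[\frac{\|y^*-Py\|^2}{S}\right]-1=E\left[\frac{\operatorname{tr}\Sigma+e'Pe}{S}\right]-1. \tag{2.1}$$
We call $\theta$ the *exact penalty*. Under homoskedastic normality it equals the AICc penalty $2(m+1)/(\nu-2)$. Theorem Am of Anatolyev (2026) states that $\theta=2a/b+O(1/n)$, and $2a/b$ is the AICm penalty.

Any criterion can be written as $\log S+\hat\theta$ for some statistic $\hat\theta$, and its bias is then $E[\hat\theta]-\theta$. For a class $\mathcal F$ of distributions of $y$, the *minimax bias* is
$$B(\mathcal F)=\inf_{\hat\theta}\ \sup_{\mathcal F}\ \big|E[\hat\theta]-\theta\big|.$$
The infimum runs over all *feasible penalties*, that is, measurable functions of $y$ with a finite mean under each member of $\mathcal F$. They may depend on $X$ and on the constants defining $\mathcal F$. No restriction is placed on their variance.

### 2.2 Assumptions

Fix constants $0<c<C$, $C_8\ge105\,C^4$ and $C_6>c^{-6}$. We consider two classes, with $\beta$ unrestricted in both.

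**Class $\mathcal A$:** $c\le v_i\le C$ and $E[e_i^8]\le C_8$ for all $i$, and $E[(\nu/S)^6]\le C_6$.

**Class $\mathcal N$:** $c\le v_i\le C$ for all $i$, and the errors are normal.

Class $\mathcal A$ is a uniform version of Assumption 1(ii)–(iv) of Anatolyev (2026). The restrictions on $C_8$ and $C_6$ ensure that it contains $\mathcal N$ for large $\nu$. All $O(\cdot)$ terms are uniform over the class in question and over the designs obeying the stated leverage bound. Note that $\nu\ge(1-h)n$.

## 3 General errors

### 3.1 Lower bound

Define
$$K=\frac{(C-c)^2}{4cC}.$$
By the Kantorovich inequality, $K$ is the largest squared coefficient of variation of a distribution on $[c,C]$.

**Theorem Lb.** *Let $h\le\bar h$ for a constant $\bar h<1$. Then*
$$B(\mathcal A)\ge\frac{K}{2\nu}-O(n^{-3/2}).$$
*Further, let two such designs have residual degrees of freedom $\nu_1>\nu_2$ and exact penalties $\theta_1,\theta_2$. Over the distributions common to their classes $\mathcal A$, every estimator of $\theta_2-\theta_1$ has worst-case bias at least $\frac K2(\nu_2^{-1}-\nu_1^{-1})-O(n^{-3/2})$.*

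The reason is that heteroskedasticity can imitate kurtosis. Normal errors with randomly assigned variances generate the same data as homoskedastic errors from a normal scale mixture. In the first case the copy $y^*$ retains the scales of $y$, and in the second it draws new ones. The exact penalties therefore differ.

Multiplying by $n$ puts the bound on the conventional AIC scale. For $C/c=20$ it is then about $2.26\,n/\nu$, more than the classical charge for one regressor. By the second statement, the bias does not cancel between models whose dimensions differ by a fraction of $n$.

The feasible AICm penalty of Anatolyev (2026) is $2S^{-1}\sum_iP_{ii}y_i\hat e_i/M_{ii}$. If $\|X\beta\|^2=O(n)$, the sum consists of a quadratic and a linear form in $e$, both with coefficient norm $O(\sqrt n)$, and it has mean $a$. Lemma E in the Appendix then shows that the bias is $O(1/n)$. Since Theorem Lb is proved with $\beta=0$, feasible AICm has the optimal order of bias over such signals.

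### 3.2 Construction of a minimax penalty

Suppose that $h<1/4$. We start from the variance estimates of Rao (1970) and Cattaneo, Jansson and Newey (2018). Let
$$d=(M\odot M)^{-1}(P_{11},\dots,P_{nn})',\qquad A=M\operatorname{dg}(d)M,\qquad N=M-P+2A.$$
Then $A_{ii}=P_{ii}$, so $y'Ay$ is unbiased for $a$. The part of the second-order bias that can be estimated is governed by
$$\Gamma=\sum_iM_{ii}E[e_i^4]+2\sum_{i\ne j}N_{ij}M_{ij}v_iv_j.$$

We estimate $\Gamma$ by a quartic form in the residuals, in the spirit of Pukelsheim (1980). Call an array $(\omega_{ijkl})$ *even* if it vanishes unless every index value occurs an even number of times. Let $\Pi$ be the orthogonal projection onto the even arrays, and let $H$ be the restriction of $\Pi M^{\otimes4}$ to them. Take $\omega_{iiii}=M_{ii}$ and $\omega_{iijj}=2N_{ij}M_{ij}$ for $i\ne j$, with all other entries zero. Define
$$\hat\Gamma=\langle H^{-1}\omega,\hat e^{\otimes4}\rangle,\qquad 
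\hat\theta_*=\frac{2y'Ay}{S}+\frac{\hat\Gamma}{\max\{S,c\nu\}^2}-\frac{1+K/2}{\nu}. \tag{3.1}$$

**Theorem Ub.** *Let $h\le\bar h$ for a constant $\bar h<1/4$. Then $\hat\theta_*$ is well defined, and its worst-case bias over $\mathcal A$ is at most $K/(2\nu)+O(n^{-3/2})$. Consequently,*
$$B(\mathcal A)=\frac{(C-c)^2}{8cC\,(n-m)}+O(n^{-3/2}).$$
*If also $m\to\infty$, the ratio of $\hat\theta_*$ to the AICm penalty tends to one in probability.*

Thus, to leading order, the minimax bias depends on the design only through $n-m$. The penalty (3.1) is a function of the residuals, so it needs no bound on $\beta$.

### 3.3 Relation to Takeuchi's criterion

With identically distributed errors and few regressors, Takeuchi's penalty captures the kurtosis term through the variance of the score for the scale parameter. Under heteroskedasticity, these scores have nonzero means that differ across observations. Such heterogeneity is a known obstacle to variance estimation; see Chow (1984) and, recently, Yap (2026). Theorem Lb shows that no statistic gets around this obstacle. Theorem Ub shows that, under its leverage bound, having many regressors adds no further obstacle of order $1/n$.

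## 4 Normal errors

### 4.1 Nonexistence of a heteroskedastic AICc

Under normality, kurtosis is known and the preceding argument is unavailable. The exact penalty depends on $v$ alone. If $\nu\ge3$ and $w\sim N(0,M)$, Lemma D in the Appendix gives
$$\theta=E\left[\frac{\operatorname{tr}\Sigma+\operatorname{tr}(P\Sigma)}{w'\Sigma w}-\frac{2\,w'\Sigma P\Sigma w}{(w'\Sigma w)^2}\right]-1. \tag{4.1}$$
Under homoskedasticity the second ratio vanishes, because $Pw=0$, and (4.1) becomes the AICc penalty. In general, this second ratio rules out unbiased estimation.

**Theorem Ne.** *Let $m\ge1$, $\nu\ge3$ and $h<1$.*

*(i) We have $B(\mathcal N)>0$. The minimax bias remains positive if $(\beta,v)$ is restricted to any nonempty open set.*

*(ii) Let a second design satisfy the same conditions and have a strictly larger column space. Then the conclusions of (i) also hold for estimation of the difference between the two exact penalties, with data generated by the smaller model.*

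The theorem applies even to a regression on an intercept only. It does not say how large the bias must be, and we turn to this next.

### 4.2 Fixed effects

Let $G$ units be observed $T\ge2$ times each, so that $n=GT$:
$$y_{gi}=\alpha_g+e_{gi},\qquad g=1,\dots,G,\quad i=1,\dots,T. \tag{4.2}$$
Every observation has its own variance. We keep $T$ fixed and let $G\to\infty$, so that $m/n=h=1/T$.

**Theorem Nf.** *In the design (4.2),*
$$B(\mathcal N)\asymp n^{\,1-2^{T-1}},$$
*with constants depending only on $T$, $c$ and $C$. The lower bound remains valid if the effects are confined to $[-1,1]$, and if up to $G/2$ arbitrary regressors are added to the design.*

For $T=2$, knowledge of normality does not improve the order $1/n$. Each further observation per unit more than doubles the exponent.

To see where the exponent comes from, consider the moment generating function of one unit,
$$\exp\Big(\alpha\sum_it_i+\sum_iv_it_i^2/2\Big).$$
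The coefficients of $\alpha$ and of the $v_i$ are algebraically dependent. To express this dependence by a polynomial, one must multiply over all $2^T$ choices of signs of the $t_i$. The resulting relation restricts the mean of every statistic, and it first affects polynomials in $v$ at degree
$$D=2^{T-1}.$$
All polynomials of lower degree have unbiased estimators (Lemma P).

This suggests a penalty that attains the rate. Let $r_g$ be the residual sum of squares of unit $g$, and let $\bar e_g$ be its average error. Put
$$S_g=S-r_g,\qquad W_g=\sum_iv_{gi}+T\bar e_g^2.$$
The moment $E[W_gr_g^j]$ is a polynomial of degree $j+1$ in the variances of unit $g$. For $j\le D-2$, let $U_j(y_g)$ be a polynomial in that unit's observations that is unbiased for this moment. The penalty is
$$\hat\theta_T=\sum_{g=1}^G\sum_{j=0}^{D-2}(-1)^j\frac{U_j(y_g)}{S_g^{j+1}}-1. \tag{4.3}$$

### 4.3 Functions of individual variances

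Feasible AICm relies on consistent estimation of averages of individual variances. The next result determines how far this device extends to nonlinear functions in the design (4.2).

**Theorem Nv.** *Consider the design (4.2) and the class $\mathcal N$, with effects in $[-1,1]$. Let $\phi$ be continuous on $[c,C]$. The average $n^{-1}\sum_{g,i}\phi(v_{gi})$ has a uniformly consistent estimator if and only if $\phi$ is a polynomial of degree less than $2^{T-1}$.*

Thus exactly the first $2^{T-1}-1$ moments of the distribution of variances can be learned. Taking $\phi=\log$ shows that the entropy per observation, which is the model-free part of the Kullback–Leibler divergence, has no uniformly consistent estimator for any fixed $T$.

### 4.4 Designs with small leverages

High polynomial rates do not require a group structure.

**Theorem Ns.** *Let $L$ be a positive integer. Uniformly over designs with*
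$$(2L-1)!!\,\big((1+3h)^L-1\big)\le\tfrac12, \tag{4.4}$$
*we have $B(\mathcal N)=O(n^{-L/2})$.*

Hence, if $h\to0$, the minimax bias under normality decays faster than any power of $n$, although by Theorem Ne it is never zero. No fixed leverage bound guarantees such decay, as Theorem Nf shows for large $T$. Without normality, the order remains $1/n$ however small the leverages are.

## 5 Concluding remarks

Under moment conditions alone, no feasible penalty improves on the order of the remainder in AICm, and for leverages bounded by a constant below $1/4$ we have found the best constant. Under normality, the remainder can often be reduced greatly, but it cannot be removed.

Our results concern bias under correct specification, which is the principle from which AIC is derived. They do not imply that the bias-optimal penalties select better models. Two questions remain open: the minimax constant over $\mathcal A$ for leverages of $1/4$ or more, and the exact exponent under normality for general designs.

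## A Appendix

We write $\|Z\|_q$ for the $L^q$ norm of a random variable and $\|\cdot\|_F$ for the Euclidean norm of a matrix or array. We use Whittle's (1960) inequality in the following form. If $q\ge2$ and the independent centered errors have uniformly bounded moments of order $2q$, then
$$\|e'Fe-E[e'Fe]\|_q=O(\|F\|_F)$$
for every matrix $F$, and $\|f'e\|_q=O(\|f\|)$ for every vector $f$. Under $\mathcal N$, the variable $S$ stochastically dominates $c\chi^2_\nu$. Hence $\|1/S\|_q=O(1/\nu)$ for each fixed $q$ as $\nu\to\infty$.

The following notation is used for normal errors. Let $x$ be a vector with $k\ge2$ nonzero entries, and put $D=2^{k-1}$. Let $x^{(1)}=x,x^{(2)},\dots,x^{(D)}$ be the vectors obtained by changing signs of entries of $x$, with the first nonzero entry kept fixed. Define polynomials $Q$ and $R$ by
$$Q(\xi,t\odot t/2)=\prod_{j=1}^D\big(\xi^2-(t'x^{(j)})^2\big),\qquad R(t\odot t/2)=\prod_{j=1}^Dt'x^{(j)}. \tag{A.1}$$
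Both products are even in each $t_i$, the second because $D$ is even, so $Q$ and $R$ are well defined. This is the classical way of clearing square roots; see Dey, Görlach and Kaihnsa (2020) for its geometry. The polynomial $R$ is homogeneous of degree $D/2$, and $Q(0,s)=R(s)^2$. Set
$$\mathcal L=Q(\partial_\alpha,\partial_v),\qquad \mathcal L^*=Q(-\partial_\alpha,-\partial_v).$$

### A.1 Auxiliary Lemmas

**Lemma E.** *Consider the class $\mathcal A$ with $h\le\bar h<1$. Let $Z$ be a random variable with mean $z=O(n)$ and $\|Z-z\|_4=O(\sqrt n)$. Then*
$$E\left[\frac ZS\right]=\frac zb-\frac{\operatorname{cov}(Z,S)}{b^2}+\frac{z\operatorname{var}(S)}{b^3}+O(n^{-3/2}).$$

**Proof of Lemma E.** Put $\delta=S-b$. We have $b\asymp n$, $\|\delta\|_4=O(\sqrt n)$ and $\|1/S\|_4=O(1/n)$. Also,
$$\frac1S=\frac1b-\frac{\delta}{b^2}+\frac{\delta^2}{b^2S}=\frac1b-\frac\delta{b^2}+\frac{\delta^2}{b^3}-\frac{\delta^3}{b^3S}.$$
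Multiply the first expansion by $Z-z$ and the second by $z$, add, and take expectations. By Hölder's inequality, the remainders $E[(Z-z)\delta^2/(b^2S)]$ and $zE[\delta^3/(b^3S)]$ are both $O(n^{-3/2})$. □

The next lemma is a version, for several observations sharing one mean parameter, of the non-identifiability of normal location-scale mixtures (Teicher 1960).

**Lemma M.** *Let $y\sim N(\mu+\alpha x,\operatorname{dg}(v))$, with $\mu$ fixed. Let $\psi(\alpha,v)$ be a smooth probability density with compact support in $\mathbb R\times\prod_i(0,\bar v_i)$. There exist $\lambda>0$ and probability measures $\pi_+,\pi_-$ on that support such that:*

*(i) the signed measure $\lambda(\pi_+-\pi_-)$ has density $\mathcal L^*\psi$;*

*(ii) the priors $\pi_+$ and $\pi_-$ induce the same distribution of $y$;*

*(iii) the density of this distribution is at most a constant times that of $N(\mu,\operatorname{dg}(\bar v))$.*

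**Proof of Lemma M.** The moment generating function of $y$ is
$$f_t(\alpha,v)=\exp\big(t'\mu+\alpha t'x+v'(t\odot t)/2\big).$$
By (A.1), $\mathcal Lf_t=Q(t'x,t\odot t/2)f_t=0$. Integration by parts gives $\int f_t\,\mathcal L^*\psi=0$ for every $t$. Taking $t=0$ shows that the positive and negative parts of $\mathcal L^*\psi$ have the same mass $\lambda$. This mass is positive, because the Fourier transform of $\mathcal L^*\psi$ is a nonzero polynomial times that of $\psi$.

Normalizing the two parts gives $\pi_\pm$ and (i). The two mixtures have equal, everywhere finite moment generating functions, which gives (ii). On the support of $\psi$, the parameter $\alpha$ is bounded and each $v_i$ is bounded away from $0$ and $\bar v_i$. The ratio of the normal densities is therefore bounded, which gives (iii). □

**Lemma D.** *Let the errors be normal and $\nu\ge3$. Then (4.1) holds. If $x$ lies in the column space of $X$, then*
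$$\mathcal L\theta=-2\|x\|^2\,E\int_0^\infty(2u)^{D-1}J(w)^2e^{-uw'\Sigma w}\,du
=-2^D(D-1)!\,\|x\|^2\,E\left[\frac{J(w)^2}{(w'\Sigma w)^D}\right], \tag{A.2}$$
*where $w\sim N(0,M)$ and $J(w)=\prod_{j=2}^Dw'x^{(j)}$.*

**Proof of Lemma D.** We use the standard representation $1/S=\int_0^\infty e^{-uS}du$. With $w$ independent of the errors, $e^{-uS}=E_w[\exp(\mathrm i\sqrt{2u}\,w'e)]$. Differentiating the normal characteristic function twice gives
$$E\big[(\operatorname{tr}\Sigma+e'Pe)\exp(\mathrm it'e)\big]=\big(\operatorname{tr}\Sigma+\operatorname{tr}(P\Sigma)-t'\Sigma P\Sigma t\big)\exp(-t'\Sigma t/2).$$
Therefore
$$\theta+1=E\int_0^\infty p(v)\,e^{s'v}\,du, \tag{A.3}$$
where
$$s=-u\,w\odot w,\qquad p(v)=\operatorname{tr}\Sigma+\operatorname{tr}(P\Sigma)-2u\,(v\odot w)'P(v\odot w).$$
Locally uniformly in $v$, the integrand and each of its derivatives in $v$ are bounded by a polynomial in $u\|w\|^2$ times $\exp(-c_0u\|w\|^2)$, for some $c_0>0$. The integral of such a bound over $u$ is a multiple of $\|w\|^{-2}$, which has a finite mean because $\nu\ge3$. This justifies changing the order of integration and differentiating under the integral. Integrating (A.3) over $u$ gives (4.1).

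Since $\theta$ is free of $\alpha$, we have $\mathcal L\theta=R(\partial_v)^2\theta$. Since $w'x=0$, (A.1) and homogeneity give $R(s)=0$. As $p$ is quadratic,
$$R(\partial_v)^2\big(p\,e^{s'v}\big)=e^{s'v}R(s+\partial_v)^2p=e^{s'v}\big(\nabla R(s)'\partial_v\big)^2p=-4u\,e^{s'v}\,\big\|P(\nabla R(s)\odot w)\big\|^2.$$
Differentiate the second identity in (A.1) at $t=w$. This gives $\nabla R(w\odot w/2)\odot w=J(w)x$. By homogeneity,
$$\nabla R(s)\odot w=(-2u)^{D/2-1}J(w)\,x.$$
Because $Px=x$, the first expression in (A.2) follows. Integration over $u$ gives the second. □

**Lemma P.** *Let $y_i\sim N(\alpha,v_i)$, $i=1,\dots,T$, be independent. Every polynomial in $v$ of degree less than $2^{T-1}$ is, for all $(\alpha,v)$, the mean of some polynomial in $y$.*

**Proof of Lemma P.** Give $\alpha$ weight one and each $v_i$ weight two. Fix $j<2^{T-1}$. Expectation maps homogeneous polynomials of degree $2j$ in $y$ into the finite-dimensional space of polynomials in $(\alpha,v)$ whose monomials all have weight $2j$. It suffices to show that this map is onto.

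Otherwise, a nonzero linear functional vanishes on its image. Write the functional as $f\mapsto\Lambda(\partial_\alpha,\partial_v)f(0,0)$, where $\Lambda\ne0$ has only monomials of weight $2j$. Apply it to $E[(t'y)^{2j}]/(2j)!$, which is the part of weight $2j$ of the moment generating function. We obtain
$$\Lambda\Big(\sum_it_i,\ t\odot t/2\Big)=0\quad\text{for all }t.$$
For almost every $t$, the $2^T$ sums $\sum_i\pm t_i$ are distinct. All of them are roots of $\xi\mapsto\Lambda(\xi,t\odot t/2)$, whose degree is at most $2j<2^T$. Hence $\Lambda=0$, a contradiction. □

### A.2 Proofs of Theorems

**Proof of Theorem Lb.** Set $\beta=0$. Draw the $v_i$ independently, equal to $C$ with probability $c/(c+C)$ and to $c$ otherwise. Their mean is $v_0=2cC/(c+C)$ and their variance is $Kv_0^2$. Given $v$, let $y$ have the distribution $F_v=N(0,\operatorname{dg}(v))$.

The unconditional distribution $F_0$ has independent, identically distributed errors with variance $v_0$. For large $n$, the distribution $F_0$ and all the $F_v$ belong to $\mathcal A$. Since $F_0$ is a finite mixture of the $F_v$, every feasible penalty satisfies $E_{F_0}[\hat\theta]=E_vE_{F_v}[\hat\theta]$.

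On the other hand, (2.1) gives
$$\theta(F_0)-E_v[\theta(F_v)]=E[Z/S],\qquad Z=nv_0-\sum_iv_i.$$
Here $E[Z]=0$, $\|Z\|_4=O(\sqrt n)$ and $E[S]=\nu v_0$. Since $E[S\,|\,v]=\sum_iM_{ii}v_i$, we have $\operatorname{cov}(Z,S)=-\nu Kv_0^2$. Lemma E yields
$$\theta(F_0)-E_v[\theta(F_v)]=K/\nu+O(n^{-3/2}). \tag{A.4}$$
The average bias under the $F_v$ thus exceeds the bias under $F_0$ by this amount. One of these biases is at least half of it in absolute value.

The distributions used do not depend on the design. Subtracting the identities (A.4) for the two designs proves the second statement. □

**Proof of Theorem Ub.** *The quadratic form.* We have
$$M\odot M=I_n-2\operatorname{dg}(P_{11},\dots,P_{nn})+P\odot P\succeq(1-2h)I_n.$$
Hence $d$ exists and $\|A\|_F\le\|d\|\le\sqrt m/(1-2h)$. Moreover, $y'Ay=e'Ae$, $N_{ii}=1$ and $\|N\|_F=O(\sqrt n)$.

The variable $Z=\operatorname{tr}\Sigma+e'Pe-2e'Ae$ has mean $b$. By Lemma E and the formula for the covariance of two quadratic forms,
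$$\theta-E\left[\frac{2y'Ay}{S}\right]=\frac{\operatorname{cov}(e'Ne,e'Me)}{b^2}+O(n^{-3/2})=\frac{\Gamma-\sum_iM_{ii}v_i^2}{b^2}+O(n^{-3/2}). \tag{A.5}$$

*The quartic form.* Let $P^{[q]}$ apply $P$ to the $q$th index of an array. These four projections commute, so $M^{\otimes4}\succeq I-\sum_qP^{[q]}$. Once three indices of an even array $\eta$ are fixed, at most one value of the remaining index gives a nonzero entry. Only diagonal entries of $P$ therefore contribute to $\langle\eta,P^{[q]}\eta\rangle$, and this quantity is at most $h\|\eta\|_F^2$. Thus $H\succeq(1-4h)I$, and $H$ is invertible.

Now take $\eta=M^{\otimes4}H^{-1}\omega$. Then $\hat\Gamma=\langle\eta,e^{\otimes4}\rangle$ and $\Pi\eta=\omega$. Since $|M_{ij}|\le1$,
$$\|\eta\|_F\le\frac{\|\omega\|_F}{1-4h}=O(\sqrt n).$$
The array $E[e^{\otimes4}]$ is even, so $E[\hat\Gamma]=\langle\omega,E[e^{\otimes4}]\rangle=\Gamma$. The Cauchy–Schwarz inequality gives $\Gamma=O(n)$.

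To bound the variance, write $e_I$ for the product of the errors indexed by a quadruple $I$. If $\operatorname{cov}(e_I,e_{I'})\ne0$, then $I'$ shares an index with $I$, and every value in $I'$ absent from $I$ occurs at least twice. There is at most one such new value. So, for given $I$, at most $5^4n$ quadruples $I'$ contribute, each with covariance at most $C_8$ in absolute value. The covariance matrix of the $e_I$ therefore has spectral norm $O(n)$, and $\|\hat\Gamma\|_2=O(n)$.

Since $b\ge c\nu$,
$$\big|\max\{S,c\nu\}^{-2}-b^{-2}\big|\le\frac{2|S-b|}{(c\nu)^3}.$$
By the Cauchy–Schwarz inequality, the second term of $\hat\theta_*$ has mean $\Gamma/b^2+O(n^{-3/2})$.

*The remaining bias.* Combining this with (A.5) gives
$$E[\hat\theta_*]-\theta=\frac1\nu\left(\frac{\nu\sum_iM_{ii}v_i^2}{b^2}-1-\frac K2\right)+O(n^{-3/2}).$$
The weights $M_{ii}/\nu$ sum to one, and $v_i^2\le(c+C)v_i-cC$. With $v_M=b/\nu$, it follows that
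$$1\le\frac{\nu\sum_iM_{ii}v_i^2}{b^2}\le\frac{(c+C)v_M-cC}{v_M^2}\le\frac{(c+C)^2}{4cC}=1+K.$$
This proves the bias bound, and Theorem Lb supplies the matching lower bound.

Finally, $y'Ay=a+O_P(\sqrt m)$, $a\asymp m$ and $S/b\to^P1$. The last two terms of $\hat\theta_*$ are $O_P(1/n)$. The last statement follows. □

**Proof of Theorem Ne.** (i) Choose a nonzero $x$ in the column space of $X$ with the fewest nonzero entries. It has at least two, because $h<1$. No $x^{(j)}$ with $j\ge2$ lies in the column space, since $x+x^{(j)}$ would then be a nonzero element with smaller support. Hence $Mx^{(j)}\ne0$ for $j\ge2$, and $J(w)\ne0$ almost surely. By Lemma D, $\mathcal L\theta<0$ everywhere.

Take a point $(\beta_0,\bar v)$ in the given open set, and put $\mu=X\beta_0$. Choose $\psi$ as in Lemma M, supported so close to $(0,\bar v)$ that all the corresponding parameters lie in the open set. By Lemma M(ii, iii), any feasible penalty is integrable under the two mixtures and has the same mean under both. Lemma M(i) and integration by parts give
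$$2\sup\big|E[\hat\theta]-\theta\big|\ \ge\ \Big|\int\theta\,d(\pi_+-\pi_-)\Big|=\frac1\lambda\Big|\int\psi\,\mathcal L\theta\Big|>0. \tag{A.6}$$
The right side does not depend on $\hat\theta$.

(ii) Index the smaller and larger designs by $1$ and $2$, and choose $x$ for the smaller design as in (i). Lemma D applies to both. It shows that $-\mathcal L\theta_q$ is the Laplace transform, evaluated at $v$, of a positive measure $\rho_q$. This measure is the image under $(u,w)\mapsto u\,w\odot w$ of
$$2\|x\|^2(2u)^{D-1}J(w)^2\,du\,N(0,M_q)(dw).$$

The measure $\rho_2$ is concentrated on the cone $V=\{t\odot t:\ M_2t=t\}$. The event $u\,w\odot w\in V$ requires $w$ to lie in a finite union of subspaces of dimension $\nu_2<\nu_1$. Hence $\rho_1(V)=0$, whereas $\rho_1\ne0$ by (i). So $\rho_1\ne\rho_2$.

By uniqueness of Laplace transforms, $\mathcal L(\theta_2-\theta_1)$ does not vanish identically on any open set. Choose $\psi$ as in (i), supported where this continuous function has a fixed nonzero sign. Then (A.6) applies to $\theta_2-\theta_1$. □

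**Proof of Theorem Nf.** *Upper bound.* We have $\theta+1=\sum_gE[W_g/S]$ and
$$\frac1S=\sum_{j=0}^{D-2}\frac{(-r_g)^j}{S_g^{j+1}}+\frac{(-r_g)^{D-1}}{S_g^{D-1}S}.$$
The polynomials $U_j$ in (4.3) exist by Lemma P. The variable $S_g$ is independent of unit $g$ and stochastically dominates $c\chi^2_{(G-1)(T-1)}$. For large $G$, therefore, (4.3) is integrable and
$$\big|E[\hat\theta_T]-\theta\big|\le\sum_gE\big[W_gr_g^{D-1}\big]\,E\big[S_g^{-D}\big]=O(n^{1-D}).$$

*Lower bound.* We allow the additional regressors and set their coefficients to zero. Apply Lemma M to a single unit, with $\mu=0$, $x=(1,\dots,1)'$ and a fixed $\psi$ supported in $(-1,1)\times(c,C)^T$. The resulting $\lambda$ does not depend on $G$.

The product priors $\pi_+^{\otimes G}$ and $\pi_-^{\otimes G}$ induce the same distribution of $y$. By Lemma M(iii), every feasible penalty is integrable under it. Replace $\pi_-$ by $\pi_+$ one unit at a time to obtain
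$$2B(\mathcal N)\ge\Big|\int\theta\,d\pi_+^{\otimes G}-\int\theta\,d\pi_-^{\otimes G}\Big|=\frac1\lambda\Big|\sum_g\int\mathcal L_g\theta\,d\pi^{(g)}\Big|. \tag{A.7}$$
Here $\mathcal L_g$ is built from the dummy $x_g$ of unit $g$. The probability measure $\pi^{(g)}$ uses $\psi$ for unit $g$, $\pi_+$ for the earlier units and $\pi_-$ for the later ones. By Lemma D, all summands are nonpositive.

Let $\kappa=\exp(E\log\chi_1^2)>0$. Since $w'x_g^{(j)}\sim N(0,\|Mx_g^{(j)}\|^2)$ and $E[w'\Sigma w]\le C\nu$, two applications of Jensen's inequality give
$$E\left[\frac{J(w)^2}{(w'\Sigma w)^D}\right]\ge\exp\Big(E\log J(w)^2-D\,E\log w'\Sigma w\Big)\ge\frac{\kappa^{D-1}}{(C\nu)^D}\prod_{j=2}^D\|Mx_g^{(j)}\|^2. \tag{A.8}$$

Write $M=M_0-P_1$, where $M_0$ removes unit means and $P_1$ is a projection of rank at most $G/2$ with $P_1M_0=P_1$. Let $\tau_g$ be the trace of the $g$th diagonal block of $P_1$. Since $\sum_g\tau_g\le G/2$, at least $G/3$ units have $\tau_g\le3/4$.

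For $j\ge2$, the vector $M_0x_g^{(j)}$ is supported on unit $g$ and has squared norm at least $T-(T-2)^2/T\ge2$. For the units just selected,
$$\|Mx_g^{(j)}\|^2\ge2(1-\tau_g)\ge\tfrac12.$$
By (A.2), (A.7) and (A.8), $B(\mathcal N)$ is at least a positive constant times $G\nu^{-D}\asymp n^{1-D}$. □

**Proof of Theorem Nv.** Let $\phi$ be a polynomial of degree less than $D$. Lemma P gives an unbiased polynomial estimator of $\sum_i\phi(v_{gi})$ within each unit. These estimators are independent and have uniformly bounded variances. Their sum divided by $n$ is therefore uniformly consistent.

Now let $\phi$ be any other continuous function. Its distributional derivative of order $D$ on $(c,C)$ is nonzero. Smooth compactly supported densities span the test functions, so one such density $\psi_1$ satisfies $\int\phi\,\psi_1^{(D)}\ne0$. Apply Lemma M to one unit with
$$\psi(\alpha,v)=\psi_0(\alpha)\prod_i\psi_1(v_i),$$
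where $\psi_0$ is a smooth density with compact support in $(-1,1)$.

When $\mathcal L^*\psi$ is integrated against $\phi(v_i)$, every term with a derivative in a variable other than $v_i$ vanishes. By (A.1), the only remaining term of $\mathcal L^*$ is $2^D\partial_{v_i}^D$. Hence
$$\int\frac1T\sum_i\phi(v_i)\,d(\pi_+-\pi_-)=\frac{2^D}\lambda\int\phi\,\psi_1^{(D)}\ne0.$$
By the law of large numbers, the target converges to different constants under $\pi_+^{\otimes G}$ and $\pi_-^{\otimes G}$. A uniformly consistent estimator would do the same. This is impossible, because the data have the same distribution under both priors. □

**Proof of Theorem Ns.** Condition (4.4) implies $h\le1/6$, so $b\asymp n$. For a polynomial $p$ in $v$, let $|p|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. We use Isserlis' formula, by which the mean of a product of centered jointly normal variables is the sum, over all pairings, of the products of covariances.

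*Unbiased estimation of polynomials.* Let $\Omega=M\Sigma M$ be the covariance matrix of $\hat e$. Since $|P_{ik}|\le h$ and $\sum_l|P_{il}P_{lk}|\le h$, we have $|\Omega_{ik}-\Sigma_{ik}|_1\le3h$.

For a multi-index $\gamma$ of degree $j\le L$, we have $E[e^{2\gamma}]=c_\gamma v^\gamma$ with $c_\gamma\ge1$. Isserlis' formula and (4.4) give
$$\big|E[\hat e^{2\gamma}]-c_\gamma v^\gamma\big|_1\le(2j-1)!!\,\big((1+3h)^j-1\big)\le\tfrac12.$$
The linear map $v^\gamma\mapsto E[\hat e^{2\gamma}]/c_\gamma$ is thus within $1/2$ of the identity in operator norm, and its inverse has norm at most $2$. Every homogeneous $p$ of degree $j\le L$ therefore has an unbiased estimator
$$U_p=\sum_\gamma u_\gamma\hat e^{2\gamma},\qquad\sum_\gamma|u_\gamma|\le2|p|_1.$$
In particular, $\|U_p\|_2=O(|p|_1)$.

*Mixed moments.* Put $\delta=S-b$ and fix $l\ge0$. By Isserlis' formula, $E[\hat e^{2\gamma}\delta^l]$ is a sum of boundedly many products. Each product consists of $j$ entries of matrices $\Omega^{k+1}$ with $k\ge0$, and of traces $\operatorname{tr}(\Omega^k)$ with $k\ge2$. The values of $k$ in a product sum to $l$. Traces with $k=1$ are absent because $\delta$ is centered.

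Let $\bar M$ be the matrix of absolute values of the entries of $M$. Its rows have norm at most one, and $\|\bar M\|_F\le\sqrt n$. An entry of $\Omega^{k+1}=M(\Sigma M)^{k+1}$ has $|\cdot|_1$-norm at most the corresponding entry of $\bar M^{k+2}$, which is at most $n^{k/2}$. For $k\ge2$, likewise, $|\operatorname{tr}(\Omega^k)|_1\le\operatorname{tr}(\bar M^k)\le n^{k/2}$. Consequently, $E[U_p\delta^l]$ is homogeneous of degree $j+l$, and
$$\big|E[U_p\delta^l]\big|_1=O\big(n^{l/2}|p|_1\big). \tag{A.9}$$

The bound on $\operatorname{tr}(\Omega^k)=\operatorname{tr}((M\Sigma)^k)$ remains valid if one factor $M$ is replaced by $P$. Splitting $\operatorname{tr}\Sigma+e'Pe$ into its mean and a centered quadratic form, we find in the same way that $E[(\operatorname{tr}\Sigma+e'Pe)\delta^l]$ is homogeneous of degree $l+1$, and
$$\big|E[(\operatorname{tr}\Sigma+e'Pe)\delta^l]\big|_1=O\big(n^{1+l/2}\big). \tag{A.10}$$

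*Iterated correction.* Call $p(v)/b^j$ a *term of order $q$* if $1\le j\le q+1$, the polynomial $p$ is homogeneous of degree $j$ with known coefficients, and $|p|_1=O(n^{j-q/2})$. Such a term is $O(n^{-q/2})$ uniformly over $\mathcal N$.

By Taylor's formula,
$$S^{-j}=\sum_{l=0}^{L-1}\binom{-j}{l}\frac{\delta^l}{b^{j+l}}+\varepsilon_j,$$
where $|\varepsilon_j|$ is at most a constant times $|\delta|^L(S^{-j-L}+b^{-j-L})$. Thus $\|\varepsilon_j\|_2=O(n^{-j-L/2})$. Taking $j=1$ and using (A.10), we see that $\theta+1$ is a sum of $L$ terms of orders $0,\dots,L-1$, plus $O(n^{-L/2})$.

It remains to show that every term has an estimator with bias $O(n^{-L/2})$. For orders $q\ge L$, zero is such an estimator. For a term $p/b^j$ of order $q<L$, we have $j\le L$, so $U_p$ exists, and
$$E\left[\frac{U_p}{S^j}\right]=\frac p{b^j}+\sum_{l=1}^{L-1}\binom{-j}{l}\frac{E[U_p\delta^l]}{b^{j+l}}+O(n^{-L/2}).$$
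By (A.9), the $l$th summand is a term of order $q+l$. By downward induction on $q$, each summand has an estimator with bias $O(n^{-L/2})$. Subtracting these estimators from $U_p/S^j$ completes the induction. The number of steps depends only on $L$. □
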